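\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimal Last-Iterate Rates for Single-Point Distributed\\ Zeroth-Order Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-point zeroth-order (ZO) optimization, every query is a decision at which the system is actually run. For smooth non-convex objectives, existing analyses give a rate close to $K^{-1/3}$ for a time average of the squared gradient norm, and almost sure convergence of the last iterate with no rate. We determine the missing rate. For $n$ agents in dimension $d$, with a minimizer in a known bounded set, the best almost sure rate of the squared gradient norm at the current queries is $(nK)^{-2/(d+4)}$, up to a logarithmic factor. The lower bound covers all algorithms and holds on a fixed function with one stationary point. We also prove that last-iterate and averaged rates conflict, and we find the sharp trade-off: for $d\ge2$, keeping the average at $K^{-1/3}$ slows the best last-iterate rate to $K^{-4/(3d+6)}$. Gradients do not remove the curse of dimensionality. The optimal exponent is $2/(d+2)$ with noisy gradients and, for $d\ge2$, it is $2/d$ with exact ones. If $d\ge2$ and the objective is only bounded below, no algorithm has any last-iterate rate.
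\end{abstract}

\section{Introduction}
Let $n$ agents, indexed by $\mathcal N=\{1,\dots,n\}$, be linked by a communication graph. Together they seek a stationary point of the smooth non-convex function
\begin{equation}
\F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_\xi f_i(x,\xi),\qquad x\in\R^d .
\end{equation}
In round $k\ge1$, agent $i$ selects one point $q_{i,k}$ and observes the number
\begin{equation}\label{feedback}
\tilde f_{i,k}=f_i(q_{i,k},\xi_{i,k})+\zeta_{i,k},
\end{equation}
where the environment $\xi_{i,k}$ and the noise $\zeta_{i,k}$ are drawn afresh.

\citet{MA} analyze a gradient tracking method in this model and give two guarantees for bounded trajectories. The gradient at the current iterate tends to zero almost surely, and a weighted time average of its expected squared norm decays at a rate arbitrarily close to $K^{-1/3}$. The first guarantee has no rate. The second has one, but it tolerates bad decisions at arbitrarily late times. The theory of non-convex stochastic gradient descent (SGD) has the same gap.

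The gap matters most under single-point feedback. This model describes systems, such as wireless networks, that can evaluate a decision only by using it. Their users experience the queried points along one trajectory. We therefore consider
\begin{equation}
G_K=\max_{i\in\mathcal N}\|\nabla\F(q_{i,K})\|
\qquad\text{and}\qquad
A_K=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\|\nabla\F(q_{i,k})\|^2 .
\end{equation}
A \emph{last-iterate rate} is a bound $G_K=O(r_K)$ that holds almost surely on every instance, with a constant that may be random and may depend on the instance. We ask which last-iterate rates are possible, and whether they are compatible with a good rate for $A_K$.

\subsection{Related Work}
\begin{table}[t]
\caption{Rates for the squared gradient norm on smooth non-convex functions. Logarithms and arbitrarily small losses in exponents are omitted. The first two rows use weighted averages. In the other rows $d\ge2$, and each last-iterate exponent is optimal.}
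\label{tab}
\centering\small\medskip
\begin{tabular}{llll}
\toprule
Reference & Feedback & Time average & Last iterate, almost surely\\
\midrule
\citet{LY} & Noisy gradient & $K^{-1/2}$ & tends to $0$\\
\citet{MA} & One-point & $K^{-1/3}$ & tends to $0$\\
\midrule
This paper & One-point & no requirement & $(nK)^{-2/(d+4)}$\\
This paper & One-point & $(nK)^{-1/3}$ required & $(nK)^{-4/(3d+6)}$\\
This paper, $n=1$ & Noisy gradient & no requirement & $K^{-2/(d+2)}$\\
This paper, $n=1$ & Exact value and gradient & no requirement & $K^{-2/d}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Single-Point ZO Optimization}: One-point gradient estimates appear in \citet{Spall} and \citet{FKM}. \citet{LM} study how to stabilize them. The distributed non-convex analysis of \citet{MA} is our starting point; see Table~\ref{tab}.

\textbf{Almost Sure and Last-Iterate Convergence}: \citet{BT} prove that the gradient vanishes along SGD trajectories. In the non-convex case, \citet{LY} obtain almost sure rates for weighted averages and for the best iterate, and convergence without a rate for the last one. \citet{OPW} obtain nearly tight last-iterate rates for SGD under convexity. The closest negative result is that of \citet{DS}, who exclude dimension-free bounds on the output of a class of deterministic methods that depend continuously on their observations. Our lower bounds have no such restriction, and they identify the exponent in each dimension.

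\textbf{Last-Iterate Guarantees with Bandit Feedback}: \citet{ULI} ask for a bound on every played action. They show that elimination achieves such a bound at nearly the usual rate in finite and linear bandits. \citet{Fiegel} separate last-iterate from averaged rates for uncoupled learning in matrix games. \citet{BMS} prove a trade-off between cumulative and simple regret, an earlier instance of the tension that we find here.

\textbf{Stationary Points and Global Search}: Finding one approximately stationary point takes a number of queries whose exponent in the accuracy stays bounded as $d$ grows; see \citet{Vavasis}, \citet{CDHS} and \citet{HZ} for exact oracles. Exponents that grow with $d$ are familiar from global optimization \citep{KSU} and nonparametric estimation. In fact, our rate $(\log K/K)^{1/(d+4)}$ for $G_K$ is the rate of \citet{Stone} for estimating the gradient uniformly on a cube.

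\subsection{Challenges and Contribution}
The usual lower bound for global optimization hides a small well in a flat function. This says nothing about stationarity, since the flat region already consists of solutions. We use the fact that a convergent algorithm must eventually follow every slope, however slight. An imperceptible slope can lead to a crater that contains the only stationary point and cannot be explored without meeting gradients of size $\epsilon$. To avoid a late visit, the algorithm has to find the crater early. There are about $\epsilon^{-d}$ places to inspect, at a cost of $\epsilon^{-4}$ queries each.

Two further difficulties arise. Inspecting a flat region adds nothing to $A_K$, so the trade-off needs many hiding places with large gradients, built without creating stationary points. Moreover, an exact oracle sees every slope, so the slope must be made uninformative. Our contributions are as follows.
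\begin{itemize}
\item We prove that the optimal last-iterate exponent for $G_K$ is $1/(d+4)$, with a linear speedup in $n$. Thus, up to logarithms, the rate $K^{-1/3}$ is attainable for $G_K^2$ if and only if $d\le2$.
\item For $d\ge2$, we prove that $G_K=O(K^{-\alpha})$ and $A_K=O(K^{-\beta})$ together require $\beta+(d+2)\alpha\le1$. A distributed algorithm attains equality, up to logarithms, for all $\alpha\in[\frac2{3d+8},\frac1{d+4}]$.
\item We determine the optimal last-iterate exponents for noisy and for exact gradients.
\item We show that, for $d\ge2$, a lower bound on the objective is not enough for any last-iterate rate.
\end{itemize}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The canonical basis is $e_1,\dots,e_d$. Closed and open balls are $B(x,r)$ and $B^\circ(x,r)$. We write $a\asymp b$ when $a/b$ lies between two positive constants, and $t_+=\max\{t,0\}$.

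\subsection{Problem Assumptions}
\begin{assumption}[the local functions]\label{a1}
Each $F_i$ is $C^2$, and $\|\nabla^2F_i\|\le1$ on $\R^d$.
\end{assumption}
\begin{assumption}[the objective function]\label{a2}
$\F$ has a global minimizer $x^*$ in $[-1,1]^d$.
\end{assumption}
\begin{assumption}[the noise]\label{a3}
Given the past and the queries of round $k$, the errors $\tilde f_{i,k}-F_i(q_{i,k})$, $i\in\mathcal N$, are centered and uncorrelated. Their variances are at most a known $\sigma^2>0$.
\end{assumption}
\begin{assumption}[the graph]\label{a4}
The graph is undirected and connected. A rooted spanning tree is fixed in advance.
\end{assumption}
Other known bounds on the Hessians and on $x^*$ reduce to these by rescaling. Assumptions~\ref{a2} and~\ref{a3} take the place of the bounded trajectories assumed by \citet{MA}.

In the lower bounds, an \emph{algorithm} is any measurable randomized rule that runs forever and chooses its queries in $\R^d$ from the earlier observations of all agents. An instance is \emph{Gaussian} if $f_i(\cdot,\xi)=\F$ for all $i$ and $\xi$, and the $\zeta_{i,k}$ are independent $N(0,\sigma^2)$ variables. It is \emph{simple} if, in addition, Assumptions~\ref{a1} and~\ref{a2} hold and $\F$ is Lipschitz and coercive with exactly one stationary point. An algorithm is \emph{convergent} if $G_k\to0$ almost surely on every simple instance.

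\section{Algorithm Description}
The one-point distributed scan-and-descent method (1P-DSD) alternates between two tasks. A scan discards cubes on which the gradient is large, as in elimination and zooming methods \citep{EMM,KSU,ULI}. A descent then spends time at better points, which lowers the average. Two tests restart the method after a harmful statistical error. They make the guarantee hold with probability one.

The basic operation is a \emph{measurement} at $x$ with radius $h>0$ and integer level $\ell\ge1$. The agents treat the points $x,x+he_1,\dots,x+he_d$ in turn. At each one, all of them query during $8\ell$ blocks of $\lceil4\sigma^2/(nh^4)\rceil$ rounds. The block means are summed along the tree. The root broadcasts a median $\hat\F$ of the $8\ell$ network averages, which is the median-of-means estimate of \citet{NY}. With pipelining, this exchange fits in $8\ell+2n$ rounds and uses one scalar per link and round. We allot exactly that many rounds to it, during which the agents keep querying the same point. Every agent then forms
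\begin{equation}
\hat g=\sum_{l=1}^d\frac{\hat\F(x+he_l)-\hat\F(x)}h\,e_l .
\end{equation}

Fix $0<\alpha\le1/(d+4)$ and put
\begin{equation}\label{params}
\beta=\min\Big\{1-(d+2)\alpha,\frac{1+2\alpha}3\Big\},\quad
h_j=2^{-j},\quad \gamma_j=h_j^{\beta/(2\alpha)},\quad
S_j=\lceil h_j^{-1/\alpha}\gamma_j^4\rceil .
\end{equation}
We have $2\alpha\le\beta<1/2$, so $\gamma_j\le h_j$ and $h_j^{-1/\alpha}\gamma_j^4\ge1$. Let also
\[
\kappa=3\sqrt d,\qquad M_j=(2/h_j)^d+S_j,\qquad
\ell_{u,j}=\big\lceil\log\big(10(d+1)M_j2^{u+j+1}\big)\big\rceil .
\]
All agents receive the same estimates, so each can execute Algorithm~\ref{alg} locally.

\begin{algorithm}[ht]
\caption{The 1P-DSD Algorithm}\label{alg}
\begin{algorithmic}[1]
\FOR{runs $u=1,2,\dots$}
\STATE Let $\mathcal C$ consist of the $2^d$ closed unit cubes that tile $[-1,1]^d$
\FOR{phases $j=0,1,\dots$, with all measurements at level $\ell_{u,j}$,}
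\STATE Measure with radius $h_j$ at the center of each cube of $\mathcal C$; delete the cube if $\|\hat g\|>2\kappa h_j$
\STATE If $\mathcal C$ is empty, abort the run
\STATE Let $x$ be the remaining center with the smallest $\hat\F$, and set $Y=0$
\FOR{$S_j$ descent steps}
\STATE Measure at $x$ with radius $\gamma_j$
\STATE If $\|\hat g\|>4\kappa\gamma_j$, set $x\leftarrow x-\hat g$ and $Y\leftarrow Y+\|\hat g\|^2$
\STATE If $Y>4\kappa^2h_j^2$, abort the run
\ENDFOR
\STATE Split each cube of $\mathcal C$ into $2^d$ cubes of side $h_{j+1}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Result}
Assumptions~\ref{a1}--\ref{a4} are in force in this section. A measurement of radius $h$ is \emph{accurate} if its $d+1$ estimates of $\F$ all have error at most $h^2$.

\begin{lemma}\label{meas}
Given the past, a measurement is accurate with probability at least $1-(d+1)e^{-\ell}$. In that case, $\|\hat g-\nabla\F(x)\|\le\kappa h$.

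Proof: See Appendix~\ref{appA}.
\end{lemma}

\begin{lemma}\label{last}
A run in which all measurements are accurate is never aborted. Almost surely, there is a last run, and it contains only finitely many inaccurate measurements.

Proof: See Appendix~\ref{appB}.
\end{lemma}

\begin{theorem}\label{upper}
Let $0<\alpha\le1/(d+4)$ and let $\beta$ be given by \eqref{params}. There are a constant $C=C(d,\sigma,\alpha)$ and an almost surely finite $K_0$ such that Algorithm~\ref{alg} satisfies
\begin{equation}
G_K\le C\Big(\frac{\log(nK)}{nK}\Big)^{\alpha}
\quad\text{and}\quad
A_K\le C\Big(\frac{\log(nK)}{nK}\Big)^{\beta}
\qquad\text{for all }K\ge K_0 .
\end{equation}
With probability at least $0.9$, this holds with a deterministic $K_0$ that depends only on $d,\sigma,\alpha,n$.

Proof: See Appendix~\ref{appB}.
\end{theorem}
No similarity between the local functions is needed, and $C$ depends neither on $n$ nor on the graph.

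\section{Optimality of the Convergence Rate}
The scan has a cost exponential in $d$. Our first lower bound shows that such a cost is unavoidable. Every convergent algorithm can be made to return to bad points, many times, after an exponentially late round.

\begin{theorem}\label{finite}
There are an absolute constant $c>0$ and constants $c_d>0$ such that the following hold for every convergent algorithm and all $n,K\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon\le c$ and $nK\le\sigma^2(c/\epsilon)^{d+4}$. On some simple instance, with probability at least $0.9$, at least $\frac12\sigma^2(c/\epsilon)^4$ of the queries made after round $K$ have gradient norm at least $\epsilon$.
\item[(b)] Let $d\ge2$ and $0<\epsilon\le c_d$. On some simple instance, with probability at least $0.9$,
\[
\sup_{k>K}G_k\ge\epsilon\qquad\text{or}\qquad nKA_K>\sigma^2(c_d/\epsilon)^{d+2}.
\]
\end{enumerate}
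Proof: See Appendix~\ref{appC}.
\end{theorem}

These instances depend on $K$. The next result excludes faster asymptotic rates on one fixed function, even with random and instance-dependent constants.

\begin{theorem}\label{fixed}
Fix $n$ and any algorithm.
\begin{enumerate}
\item[(a)] Let $r_k>0$ be nonincreasing, with $\liminf_k r_kk^{1/(d+4)}=0$. On some simple instance, $\limsup_kG_k/r_k=\infty$ almost surely.
\item[(b)] Let $d\ge2$, $\alpha>0$, $\beta\ge0$ and $\beta+(d+2)\alpha>1$. On some simple instance, $\limsup_k(k^\alpha G_k+k^\beta A_k)=\infty$ almost surely.
\end{enumerate}
Proof: See Appendix~\ref{appC}.
\end{theorem}

Part (a) matches Theorem~\ref{upper} at $\alpha=1/(d+4)$. For $\alpha\ge2/(3d+8)$, the minimum in \eqref{params} equals $1-(d+2)\alpha$, so part (b) is matched as well. In particular, for $d\ge2$ the best $\alpha$ compatible with $\beta=1/3$ is $2/(3d+6)$. Theorem~\ref{finite} shows that the powers of $n$ in these bounds are also optimal.

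\begin{remark}
The lower bounds concern the queries along a whole trajectory. They do not restrict a best point that is reported separately, or the expected error at a single round. They do transfer to any iterates that stay within $O(r_k)$ of the queries, because $\nabla\F$ is Lipschitz.

This covers the method of \citet{MA}, whose recommended query radius is $O(k^{-1/6})$ and whose descent step is $O(k^{-1/2})$. On a bounded trajectory of a Gaussian instance, its gradient estimates are almost surely $O(\sqrt{\log k})$. Since mixing contracts disagreement, the tracking error has the same order and the consensus error is $O(\sqrt{\log k/k})$. The queries are therefore within $O(k^{-1/6})$ of the network mean $\bar x_k$. For $d\ge3$ and any $\alpha>1/(d+4)$, there is thus an instance on which $\|\nabla\F(\bar x_k)\|=O(k^{-\alpha})$ fails on almost every bounded trajectory.
\end{remark}

The phenomenon extends to first-order feedback. A \emph{noisy gradient} oracle returns $\nabla\F(q)$ plus an error whose coordinates are conditionally centered, with variance at most $\sigma^2$. In Gaussian instances this error is $N(0,\sigma^2I)$. An \emph{exact} oracle returns $\F(q)$ and $\nabla\F(q)$.

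\begin{theorem}\label{fo}
Let $n=1$ and let Assumptions~\ref{a1} and~\ref{a2} hold. With noisy gradients, some algorithm attains $G_K=O((\log K/K)^{1/(d+2)})$ almost surely, and Theorem~\ref{fixed}(a) holds with $d+2$ in place of $d+4$. With the exact oracle and $d\ge2$, some algorithm attains $G_K=O(K^{-1/d})$, and Theorem~\ref{fixed}(a) holds with $d$ in place of $d+4$.

Proof: See Appendices~\ref{appB} and~\ref{appC}.
\end{theorem}

Finally, Assumption~\ref{a2} cannot be replaced by the customary condition $\inf\F>-\infty$.

\begin{theorem}\label{none}
Let $d\ge2$ and let $r_k>0$ decrease to zero. For each of the three oracles and every algorithm, there is a Lipschitz function $\F$, bounded below and with $\|\nabla^2\F\|\le1$, on whose Gaussian (or exact) instance $\limsup_kG_k/r_k=\infty$ almost surely.

Proof: See Appendix~\ref{appD}.
\end{theorem}

\section{Numerical Example}
The table below evaluates our formulas; it involves no simulation. It lists the largest $p$ for which $G_K^2=O(K^{-p})$ is attainable, with logarithms ignored.
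\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=10$ & $d=100$\\
\midrule
No requirement on $A_K$ & $1/3$ & $2/7$ & $1/7$ & $1/52$\\
$A_K=O(K^{-1/3})$ required & $1/3$ & $4/15$ & $1/9$ & $2/153$\\
\bottomrule
\end{tabular}
\end{center}
The classification experiment of \citet{MA} has $d=10$. In that dimension, an algorithm that guarantees the best last-iterate exponent $1/7$ cannot guarantee an exponent above $1/7$ for the average either.

\section{Conclusion}
We have determined how fast the decisions actually used by a network can become stationary under single-point feedback. The exponent decays like $1/d$, for zeroth-order and first-order oracles alike. With single-point feedback and $d\ge3$, the best last-iterate rate is also incompatible with the averaged rate $K^{-1/3}$. We leave open the logarithmic factors for noisy oracles, the trade-off for $\alpha<2/(3d+8)$, and the effect of higher smoothness.

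\appendix
\section{Estimated Gradient}\label{appA}
We prove Lemma~\ref{meas}. Condition on everything that precedes a block. By Assumption~\ref{a3}, the network average of the block is unbiased and has variance at most $h^4/4$. Its error therefore exceeds $h^2$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, this happens in at least $4\ell$ of the $8\ell$ blocks with probability at most $\exp(-2(2\ell)^2/(8\ell))=e^{-\ell}$. Otherwise the median has error at most $h^2$. A union bound over the $d+1$ points gives the first claim. In an accurate measurement, Taylor's formula bounds the error of each coordinate of $\hat g$ by $h/2+2h$, which gives the second. \qed

For later use, a measurement lasts
\begin{equation}\label{duration}
(d+1)\Big(8\ell\Big\lceil\frac{4\sigma^2}{nh^4}\Big\rceil+8\ell+2n\Big)\asymp\frac{\ell}{nh^4}
\end{equation}
rounds. The comparison holds for $h$ below a threshold depending on $n$ and $\sigma$, with constants depending only on $d$ and $\sigma$.

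\section{Proof of Convergence}\label{appB}
\subsection{Proof of Lemma~\ref{last}}
Consider a run with only accurate measurements. If a cube of side $h_j$ contains $x^*$, its center $x^\circ$ satisfies
\[
\|\nabla\F(x^\circ)\|\le\sqrt d\,h_j/2,\qquad \F(x^\circ)-\F(x^*)\le dh_j^2/8 .
\]
This cube is kept, so by induction $\mathcal C$ is never empty. The descent starts at a point with $\F(x)-\F(x^*)\le(d/8+2)h_j^2\le\kappa^2h_j^2$. Whenever it moves,
\[
\F(x-\hat g)\le\F(x)-\tfrac12\|\hat g\|^2+\kappa\gamma_j\|\hat g\|\le\F(x)-\tfrac14\|\hat g\|^2 .
\]
Hence $Y\le4\kappa^2h_j^2$ throughout, and the run is not aborted.

Phase $j$ has at most $M_j$ measurements. By Lemma~\ref{meas}, the probability that phase $j$ of run $u$ is reached and contains an inaccurate one is at most $2^{-u-j-1}/10$. These bounds sum to $0.1$. By the Borel--Cantelli lemma, almost surely only finitely many measurements are inaccurate. Every aborted run contains one, so there is a last run. \qed

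\subsection{Proof of Theorem~\ref{upper}}
Let $u$ be the last run. Take $j\ge u$ so large that \eqref{duration} applies and all measurements from phase $j-1$ on are accurate. Then $\ell_{u,j}\asymp j$. All constants below depend only on $d,\sigma,\alpha$.

A cube scanned in phase $j$ has a parent that was kept. The gradient norm at the center of the parent is at most $3\kappa h_{j-1}=6\kappa h_j$. The queries for the child are within $(\sqrt d/2+1)h_j$ of that center, so their gradient norms are at most $7\kappa h_j$.

The queries of a descent measurement have gradient norm at most $\|\hat g\|+2\kappa\gamma_j$. Either $\|\hat g\|\le4\kappa\gamma_j$, or $\|\hat g\|^2$ is added to $Y$. Since this run is not aborted, $Y\le4\kappa^2h_j^2$. These gradient norms are therefore also at most $7\kappa h_j$. Moreover,
\[
\sum_{\text{descent steps}}(\|\hat g\|+2\kappa\gamma_j)^2\le C(h_j^2+S_j\gamma_j^2).
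\]

By \eqref{duration} and $d+4\le1/\alpha$, phase $j$ lasts $\asymp jh_j^{-1/\alpha}/n$ rounds. The squared gradient norms of all its queries add up to at most
\[
Cj\big(h_j^{-d-2}+h_j^2\gamma_j^{-4}+h_j^{-1/\alpha}\gamma_j^2\big)\le3Cj\,h_j^{-(1-\beta)/\alpha}.
\]
The three terms are bounded using $\beta\le1-(d+2)\alpha$, $3\beta\le1+2\alpha$ and the definition of $\gamma_j$, respectively.

Both estimates grow geometrically in $j$, and they eventually dominate the finite contributions of earlier runs and phases. If a large round $K$ lies in phase $j$, then
\[
nK\asymp j2^{j/\alpha},\qquad G_K\le7\kappa h_j,\qquad A_K\le Ch_j^{\beta/\alpha}.
\]
The first relation gives $h_j\asymp(\log(nK)/(nK))^\alpha$, which proves the two bounds.

With probability at least $0.9$, no measurement is inaccurate. Then $u=1$, and the lengths and gradient norms of the initial phases are bounded in terms of $d,\sigma,\alpha,n$ alone. The same is then true of $K_0$. \qed

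\subsection{Upper Bounds in Theorem~\ref{fo}}
Remove lines 6--11 from Algorithm~\ref{alg}. With noisy gradients, let $\hat g$ be the coordinatewise median of $8\ell$ means of $\lceil4\sigma^2/h^2\rceil$ queries at the center. As in Appendix~\ref{appA}, its error is at most $\sqrt d\,h$ with probability at least $1-de^{-\ell}$. The preceding arguments give $G_K\le7\kappa2^{-j}$ and $K\le Cj2^{j(d+2)}$ for large $K$ in phase $j$. With the exact oracle, one query per cube suffices, and $K\le C2^{jd}$. Solving for $2^{-j}$ gives both rates. \qed

\section{Lower Bounds on the Rate of Convergence}\label{appC}
We treat the three oracles together. Put $s=2$ for noisy values, $s=1$ for noisy gradients and $s=0$ for the exact oracle. When $s=0$, we assume $d\ge2$ and set $\sigma=1$ in the formulas.

List all queries as $q_1,q_2,\dots$, ordered by round and then by agent. We allow $q_t$ to depend on all previous answers, which only helps the algorithm. Random instances are always independent of the noise and of the algorithm's random seed.

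\subsection{Basins and Funnels}
A gradient at $x$ \emph{points away from} $o$ if it is a positive multiple of $x-o$.

A \emph{basin with floor} $B(o,\rho)$ is a $C^2$ function $U$ that is constant on this ball and has no stationary point outside it. We also require that $\nabla U$ point away from $o$ on $\{\rho<\|x-o\|\le2\rho\}$, and that $\liminf_{\|x\|\to\infty}\|\nabla U(x)\|>0$.

Let $B(a,2h)\subset B^\circ(o,\rho)$. A \emph{funnel from $B(o,\rho)$ to $B(a,h)$} is a $C^2$ function $\Psi$ that vanishes outside $B(o,2\rho)$, is constant on $B(a,h)$, and has no stationary point in $B^\circ(o,2\rho)\setminus B(a,h)$. We also require that $\nabla\Psi$ point away from $o$ on $\{\rho\le\|x-o\|<2\rho\}$, and away from $a$ on $\{h<\|x-a\|\le2h\}$.

For $0<b<1/2$, fix a smooth $\psi_b$ that is constant on $[0,b]$, has positive derivative on $(b,2)$ and vanishes on $[2,\infty)$. Then $\psi_b(\|x\|)$ is the \emph{radial funnel} from $B(0,1)$ to $B(0,b)$.

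\begin{lemma}\label{funnel}
Let $\Psi$ be a funnel from $B(o,\rho)$ to $B(a,h)$.
\begin{enumerate}
\item[(i)] If $U$ is a basin with floor $B(o,\rho)$ and $\delta>0$, then $U+\delta\Psi$ is a basin with floor $B(a,h)$.
\item[(ii)] Let $O\subset B^\circ(o,\rho)$ be open and connected, and let it contain $B(a,2h)$ and $B(a',2h')$. Then some funnel from $B(o,\rho)$ to $B(a',h')$ equals $\Psi$ outside a compact subset of $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The two gradients are both nonzero only on $\{\rho<\|x-o\|<2\rho\}$, where they have the same direction. At every other point outside $B(a,h)$, exactly one of them is nonzero. The remaining requirements are immediate.

(ii) We compose flows of smooth vector fields that are cut off to have compact support in $O$. A radial field first shrinks $B(a,2h)$ to a sufficiently small concentric ball. Constant fields translate this ball along a polygonal path in $O$ from $a$ to $a'$. A radial field then expands it to $B(a',2h')$. The result is a diffeomorphism $\Xi$ that is the identity outside a compact subset of $O$ and equals $a'+(h'/h)(x-a)$ on $B(a,2h)$. The function $\Psi\circ\Xi^{-1}$ is the required funnel.
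\end{proof}

\subsection{Hiding One Crater}
Given $T,\epsilon,V,\Lambda$, let $\mathcal E$ be the event that
\begin{equation}\label{event}
\|\nabla\F(q_t)\|\to0,\qquad
\#\{t>T:\|\nabla\F(q_t)\|\ge\epsilon\}<\frac V2,\qquad
\sum_{t\le T}\|\nabla\F(q_t)\|^2\le\Lambda .
\end{equation}

\begin{proposition}\label{stage}
Let $U$ be a basin with floor $B(o,\rho)$, where $\rho\le1$, and let $\pi,\lambda\in(0,1)$. Every sufficiently small $c>0$ has the following property. Let $0<\epsilon\le c$, let $T\ge1$ be an integer, and put $V=\lceil\sigma^2(c/\epsilon)^{2s}\rceil$. Suppose that either
\begin{enumerate}
\item[(I)] $T\le\sigma^2(c/\epsilon)^{d+2s}$ and $\Lambda=\infty$, or
\item[(II)] $s=2$, $d\ge2$ and $0<\Lambda\le\sigma^2(c/\epsilon)^{d+2}$.
\end{enumerate}
Then there is a random basin $U'$, taking finitely many values, whose floor $B(o',\rho')$ satisfies $\rho'\le\rho/2$ and $B(o',2\rho')\subset B(o,\rho)$, and for which
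\[
\supp(U'-U)\subset B(o,2\rho),\qquad\|\nabla^2(U'-U)\|\le\lambda .
\]
Moreover, let $E$ be any random $C^2$ function supported in $B(o',2\rho')$ with $\|\nabla^2E\|\le1$. Every algorithm run on $\F=U'+E$ has $\PP(\mathcal E)\le\pi$.

The threshold for $c$ depends only on $\rho,\pi,\lambda$ in case (I), and also on $d$ and $U$ in case (II).
\end{proposition}

\begin{proof}
Replacing $\F$ by $\rho^{-2}\F(o+\rho x)$ preserves Hessian bounds and turns $(\epsilon,\Lambda,\sigma)$ into $(\epsilon/\rho,\Lambda/\rho^2,\sigma/\rho^s)$. If $c$ works after this change, then $\rho c$ works before it. We may thus assume that the floor is $B(0,1)$. Steps 1 and 2 are common to all cases, and Steps 3--5 treat the cases separately.

\medskip\noindent\textbf{Step 1: a crater with a hidden bottom.}
Let $m=\lceil4/\pi\rceil$, $b=1/(50m)$ and $\Theta=\{le_1/(10m):1\le l\le m\}$. The balls $B(\theta,2b)$, $\theta\in\Theta$, are disjoint and lie in $B(0,1/4)$. Take a smooth radial cutoff $\chi$ equal to $1$ on $B(0,1/4)$ and to $0$ outside $B(0,1/2)$, with $\|\nabla\chi\|\le5$. For $\theta\in\Theta\cup\{0\}$, put
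\[
W_\theta(x)=\psi_b\big(\|x-\chi(x)\theta\|\big).
\]
The map $x\mapsto\chi(x)\theta$ is $\frac12$-Lipschitz, so $x\mapsto x-\chi(x)\theta$ is a diffeomorphism. It fixes every point outside $B(0,1/2)$ and translates $B(\theta,2b)$ onto $B(0,2b)$. Hence $W_\theta$ is a funnel from $B(0,1)$ to $B(\theta,b)$, and
\[
\|\nabla W_\theta\|\ge c_0:=\tfrac12\min_{[2b,1/2]}\psi_b'
\qquad\text{on }B(0,1/2)\setminus B^\circ(\theta,2b).
\]
Choose $\mu>0$ with $\mu\|\nabla^2W_\theta\|\le\lambda/3$ for all these $\theta$. By the chain rule, $\mu$ can be chosen independently of $d$, as is $c_0$. Set
\[
h=\frac{\epsilon}{\mu c_0},\qquad\eta=\frac c{\mu c_0}.
\]
Then $h\le\eta$ and $c/\epsilon=\eta/h$. We will take $\eta\le1/14$ sufficiently small.

Steps 3--5 each construct a random basin $\tilde U$, taking finitely many values, with floor $B(a,h)$ and
\[
B(a,2h)\subset B^\circ(0,1),\qquad\supp(\tilde U-U)\subset B(0,2),\qquad\|\nabla^2(\tilde U-U)\|\le2\lambda/3 .
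\]
Draw $\theta$ uniformly from $\Theta$, independently of that construction, and define
\[
U'=\tilde U+\mu h^2W_\theta\Big(\frac{\cdot-a}h\Big),\qquad
\hat U=\tilde U+\mu h^2W_0\Big(\frac{\cdot-a}h\Big),\qquad D=B^\circ(a,h/2).
\]
By Lemma~\ref{funnel}(i), $U'$ is a basin with floor $B(a+h\theta,bh)$. It has the required support and Hessian bounds. Also,
\begin{equation}\label{steep}
\|\nabla\F\|\ge\epsilon\ \text{ on }D\setminus B^\circ(a+h\theta,2bh),\qquad\inf_{x\notin D}\|\nabla\F(x)\|>0 .
\end{equation}
The functions $\F-\hat U$ and $\F-\tilde U$ have Hessian norm at most $2$. They vanish outside $D$ and outside $B(a,2h)$, respectively. Taylor's formula from the boundary gives
\begin{equation}\label{small}
|\F-\hat U|\le h^2,\quad\|\nabla(\F-\hat U)\|\le h,\quad
|\F-\tilde U|\le4h^2,\quad\|\nabla(\F-\tilde U)\|\le4h .
\end{equation}

\medskip\noindent\textbf{Step 2: an auxiliary experiment.}
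We compare $\PP$ with a law $\QQ$ under which the instance has the same distribution, but some answers come from other functions. The event $\mathcal E$ is still evaluated with $\F$. We use a stopping index $\nu\le T+1$, which equals $T+1$ in case (I).
\begin{itemize}
\item Queries with $t<\nu$ are answered from \emph{decoy} functions, specified below, which do not involve $\theta$ or $E$.
\item If $\nu\le T$, all queries with $t\ge\nu$ are answered from $\F$.
\item If $\nu=T+1$, call the queries with $t>T$ \emph{late}. They are answered from $\hat U$ before the $V$th late query in $D$, and from $\F$ starting with that query.
\end{itemize}
On $\mathcal E\cap\{\nu=T+1\}$, \eqref{steep} implies that infinitely many queries lie in $D$. It also implies that more than half of the first $V$ late ones in $D$ lie in $B^\circ(a+h\theta,2bh)$. These $V$ queries would be unchanged if we never switched to $\F$, and that experiment, together with $a$, is independent of $\theta$. At most one of the $m$ disjoint balls can hold more than half of them. Thus
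\begin{equation}\label{guess}
\QQ(\mathcal E,\ \nu=T+1)\le1/m\le\pi/4 .
\end{equation}
For $s\ge1$, let $\Delta_t$ be the difference between the mean answer used under $\QQ$ and the true mean answer at $q_t$. The chain rule for relative entropy gives
\begin{equation}\label{kl}
\mathrm{KL}(\QQ\|\PP)=\frac1{2\sigma^2}\mathbb E_\QQ\sum_t\|\Delta_t\|^2
\le\eta^{2s}+\frac1{2\sigma^2}\mathbb E_\QQ\sum_{t<\nu}\|\Delta_t\|^2 .
\end{equation}
Indeed, at most $V-1\le\sigma^2(\eta/h)^{2s}$ late answers are altered, each by at most $h^s$. For $s=0$ we have $V=1$, and no late answer is altered.

Below, $\delta>0$ is the amplitude of a funnel and is chosen last. Only finitely many funnels $\Psi$ occur, so $\delta\|\nabla^2\Psi\|\le\lambda/3$ for all of them when $\delta$ is small. The symbol $o(1)$ refers to $\delta\to0$ and is uniform over algorithms and over $E$.

\medskip\noindent\textbf{Step 3: case (I) with noise.}
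Let $\mathcal A$ be a maximal $7h$-separated subset of $B(0,1/2)$. A volume comparison gives $N:=|\mathcal A|\ge(14h)^{-d}$. The balls $B(a,3h)$, $a\in\mathcal A$, are disjoint and lie in $B^\circ(0,1)$. Lemma~\ref{funnel}(ii) provides a funnel $\Psi_a$ from $B(0,1)$ to each $B(a,h)$.

Draw $a$ uniformly, set $\tilde U=U+\delta\Psi_a$, and use $U$ as the decoy. Under $\QQ$, the first $T$ queries are independent of $a$. Each lies in $B(a,2h)$ with probability at most $1/N$. By \eqref{small} and \eqref{kl},
\[
\mathrm{KL}(\QQ\|\PP)\le\eta^{2s}+\frac{16Th^{2s}}{\sigma^2N}+o(1)
\le\eta^{2s}\big(1+16(14\eta)^d\big)+o(1)\le17\eta^2+o(1).
\]
Pinsker's inequality and \eqref{guess} yield $\PP(\mathcal E)\le\pi/4+3\eta+o(1)$. This is at most $\pi$ for small $\eta$ and $\delta$.

\medskip\noindent\textbf{Step 4: case (I) with the exact oracle.}
We drag the bottom of the funnel along a long, thin, random path. Hidden paths and chains revealed one link at a time are standard tools \citep{Vavasis,CDHS}. Here the path may be arbitrarily thin, because $\delta$ is chosen afterwards.

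Keep $\mathcal A$ from Step 3. Let $\mathcal P$ consist of $J$ points on a circle in $B(0,1/2)$. Choose $0<r\le3h$ smaller than half of their minimum distance. A line meets a circle at most twice. Hence, for $z\in\mathcal P\cup\mathcal A$, any three of the segments $[p,z]$, $p\in\mathcal P$, meet only at $z$. By compactness, there is $w\in(0,1/4)$ such that, for all these $z$,
\begin{equation}\label{thin}
\text{a point $x$ with $\|x-z\|\ge r$ is within distance $w$ of at most two of these segments.}
\end{equation}

Let $p_0=0$. Draw $p_1,\dots,p_T\in\mathcal P$ and $a\in\mathcal A$ independently and uniformly. For $1\le l\le T$, let $O_l$ be the open $w$-neighborhood of $[p_{l-1},p_l]$. Let $O_{T+1}$ be the union of $B^\circ(a,3h)$ and the open $w$-neighborhood of $[p_T,a]$.

Start with the radial funnel $\Psi_0$ to $B(0,w/4)$. For $l\le T$, apply Lemma~\ref{funnel}(ii) in $O_l$ to turn $\Psi_{l-1}$ into a funnel $\Psi_l$ to $B(p_l,w/4)$, chosen as a function of $p_1,\dots,p_l$. A last application, in $O_{T+1}$, gives a funnel $\Psi_{T+1}$ to $B(a,h)$. Set $\tilde U=U+\delta\Psi_{T+1}$. The decoy for query $t$ is $U+\delta\Psi_t$.

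The decoy answer is the true answer unless $q_t\in\bigcup_{l>t}O_l$. Under $\QQ$, the query $q_t$ is independent of $(p_t,\dots,p_T,a)$, which determines this union. Fix $x$. For $2\le l\le T$, the event $\|x-p_l\|<r$ has probability at most $1/J$. Conditioning on $p_l$ and using \eqref{thin} gives $\QQ(x\in O_l)\le3/J$. Conditioning on $a$ similarly gives $\QQ(x\in O_{T+1})\le1/N+2/J$.

Run both experiments with the same randomness. They coincide unless some decoy answer is wrong, so
\[
\PP(\mathcal E)\le\frac\pi4+\frac TN+\frac{3T(T+1)}J\le\frac\pi4+14\eta+\frac{3T(T+1)}J .
\]
This is at most $\pi$ for small $\eta$ and large $J$.

\medskip\noindent\textbf{Step 5: case (II).}
We place parallel ridges on the floor and hide the crater in the flank of one of them.

\emph{The ridges.} Write $x=(x_1,y)\in\R\times\R^{d-1}$, and let $e$ be a coordinate vector of $\R^{d-1}$. Put $H=16h$ and take $\eta$ so small that $H\le1/100$. Let
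\[
\phi(v)=(1-v^2)_+^3,\qquad\mathcal Z=\{z\in3H\mathbb Z^{d-1}:\|z\|\le1/10\}.
\]
Let $\tau:\R\to[0,1]$ be smooth, supported in $[1/5,3/2]$, equal to $1$ on $[1/4,5/4]$ and nondecreasing on $(-\infty,5/4]$. Define
\[
R(x)=\mu'H^2\tau(x_1)\sum_{z\in\mathcal Z}\phi(\|y-z\|/H).
\]
The terms have disjoint supports. A \emph{site} is a point $a=(a_1,z+He/2)$ with $a_1\in10H\mathbb Z\cap[2/5,3/5]$ and $z\in\mathcal Z$. There are $N\ge c'H^{-d}$ sites, where $c'>0$ depends only on $d$. The sets
\[
Z_a=\{|x_1-a_1|\le4H,\ \|y-z\|\le H\}
\]
are disjoint and lie in $B^\circ(0,1)$, and $\tau=1$ on them.

Fix a smooth $\omega:\R\to[1/4,1]$ with $|\omega'|\le1/2$, equal to $1/4$ on $[-1,1]$ and to $1$ outside $(-4,4)$. We obtain $R_a$ from $R$ by narrowing ridge $z$ near the site: the argument of $\phi$ in its term is replaced by
\[
v_a(x)=\frac{\|y-z\|}{H\,\omega((x_1-a_1)/H)} .
\]
Then $R_a=R$ outside $Z_a$. The function $R_a$ is $C^2$, with $\|\nabla R_a\|\le C\mu'H$ and $\|\nabla^2R_a\|\le C\mu'$. We fix $\mu'>0$ with $C\mu'\le\lambda/3$. Where $0<v_a\le1$, we have $|\partial_1v_a|\le\frac12\|\nabla_yv_a\|$. Since $\tau'\ge0$ up to $5/4$, it follows that
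\begin{equation}\label{cone}
\partial_1R_a\ge-\tfrac12\|\nabla_yR_a\|\qquad\text{for }x_1\le5/4 .
\end{equation}

\emph{The basin.} On $B(a,2h)\subset Z_a$, we have $\|y-z\|/H\in[3/8,5/8]$, while the narrowed ridge has radius $H/4$. So this ball misses $\supp R_a$. The polygonal path through
\[
a,\qquad(a_1,z+3He/2),\qquad(0,z+3He/2),\qquad0
\]
also misses $\supp R_a$. Hence one component of $B^\circ(0,1)\setminus\supp R_a$ contains both $B(a,2h)$ and $B(0,1/10)$. Apply Lemma~\ref{funnel}(ii) in this component to the radial funnel to $B(0,1/20)$. We get a funnel $\Psi_a$ to $B(a,h)$ that agrees with the radial one near $\supp R_a$. Draw the site uniformly and set
\[
\tilde U=U+\delta\Psi_a+R_a .
\]

To see that $\tilde U$ is a basin with floor $B(a,h)$, it suffices by Lemma~\ref{funnel}(i) to exclude stationary points in $\supp R_a$. On this set, $x_1\ge1/5$, $\|y\|\le0.11$ and $\|x\|<2$. Therefore $\nabla(U+\delta\Psi_a)(x)=\vartheta x$ for some $\vartheta>0$, and $\vartheta\|x\|\ge\|\nabla U(x)\|$. At a stationary point with $x_1\le5/4$, \eqref{cone} would give
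\[
\vartheta x_1=-\partial_1R_a\le\tfrac12\|\nabla_yR_a\|=\tfrac12\vartheta\|y\|,
\]
which is false. For $x_1\ge5/4$, we have $\vartheta\|x\|\ge\min_{5/4\le\|x'\|\le2}\|\nabla U(x')\|$. This exceeds $\|\nabla R_a\|$ when $\eta$ is small.

\emph{The price of information.} The decoy is $U^0=U+R$. We claim that
\begin{equation}\label{price}
|\F-U^0-\delta\Psi_a|\le C_1H\,\|\nabla U^0\|\,\mathbf 1_{Z_a},\qquad C_1=3+1/\mu' .
\end{equation}
Outside $Z_a$, the left side vanishes. On $Z_a$, put $v=\|y-z\|/H$, so that $\|\nabla U^0\|=\mu'H|\phi'(v)|$ with $|\phi'(v)|=6v(1-v^2)^2$. For $v\le1/4$, we have $\phi(v)-\phi(4v)\le48v^2\le3|\phi'(v)|$. For $1/4\le v\le1$, we have $\phi(v)\le|\phi'(v)|$. Thus $0\le R-R_a\le3H\|\nabla U^0\|$. The remaining term $\F-\tilde U$ is supported in $B(a,2h)$, where $|\phi'(v)|\ge1$, and it is at most $H^2$ in absolute value by \eqref{small}. This proves \eqref{price}.

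Let $\nu$ be the first $t\le T$ with $\sum_{t'\le t}\|\nabla U^0(q_{t'})\|^2>8\Lambda$, and let $\nu=T+1$ if there is none. Whether $\nu=t$ is known before query $t$ is answered. Under $\QQ$, the index $\nu$ and the queries up to $\min\{\nu,T\}$ are independent of $a$. Since the $Z_a$ are disjoint, \eqref{kl} and \eqref{price} give
\[
\mathrm{KL}(\QQ\|\PP)\le\eta^4+\frac{8C_1^2H^2\Lambda}{\sigma^2N}+o(1)\le\eta^4+C_2\eta^{d+2}+o(1),
\]
where $C_2$ depends only on $d$ and $\lambda$.

It remains to treat $\{\nu\le T\}$. At most one of the sets $Z_a$ accounts for more than half of $\sum_{t\le\nu}\|\nabla U^0(q_t)\|^2$. For every other site, the queries outside $Z_a$ contribute more than $4\Lambda$. At those queries $\nabla\F=\nabla U^0+\delta\nabla\Psi_a$, so
\[
\sum_{t\le T}\|\nabla\F(q_t)\|^2>2\Lambda-o(1)>\Lambda
\]
for small $\delta$. Hence $\QQ(\mathcal E,\nu\le T)\le1/N$. Together with \eqref{guess} and Pinsker's inequality, this gives
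\[
\PP(\mathcal E)\le\frac\pi4+\frac{(16\eta)^d}{c'}+\sqrt{\eta^4+C_2\eta^{d+2}+o(1)}\le\pi
\]
for small $\eta$ and $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{finite}}
Fix a radial basin $U_0$ with floor $B(0,1/2)$ that is Lipschitz and coercive and has $\|\nabla^2U_0\|\le1/2$. Apply Proposition~\ref{stage} with $s=2$, $T=nK$, $\pi=0.1$ and $\lambda=1/4$. Use case (I) for part (a), and case (II) with the largest allowed $\Lambda$ for part (b).

Let $E$ be a positive multiple of $-\phi(\|x-o'\|/(2\rho'))$ with Hessian norm at most $1/4$. Its gradient points away from $o'$ on $\{0<\|x-o'\|<2\rho'\}$. So $U'+E$ defines a simple instance, with stationary point $o'$. For one of its finitely many values, $\mathcal E$ has probability at most $0.1$. The first condition in \eqref{event} holds almost surely for a convergent algorithm. One of the other two must therefore fail with probability at least $0.9$. \qed

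\subsection{Proof of Theorem~\ref{fixed} and of the Lower Bounds in Theorem~\ref{fo}}
We place infinitely many scales in one random instance, as is customary for asymptotic lower bounds \citep{AL,HJ}. Start from $U_0$. Suppose that the random basin $U_{j-1}$ has been defined and takes finitely many values. Choose $c_j>0$ that works in Proposition~\ref{stage} for all of them, with $\pi=2^{-j}$ and $\lambda=2^{-j-1}$. Put $T_j=nK_j$, where $K_j$ is chosen as follows.
\begin{itemize}
\item For part (a) and its first-order versions, the hypothesis is $\liminf_kr_kk^{1/(d+2s)}=0$. We can choose $K_j$ so that $\epsilon_j=jr_{K_j}$ is at most $c_j$ and (I) holds.
\item For part (b), put $\epsilon_j=jK_j^{-\alpha}$ and $\Lambda_j=jnK_j^{1-\beta}$. Both $\epsilon_j$ and $\Lambda_j\epsilon_j^{d+2}$ tend to zero as $K_j\to\infty$. So $\epsilon_j\le c_j$ and (II) hold for large $K_j$.
\end{itemize}
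Given the earlier basins, draw $U_j$ from the proposition, and call its floor $B(o_j,\rho_j)$.

The increments $U_j-U_{j-1}$ are supported in $B(0,1)$ and have summable Hessian norms. Hence $\F=\lim_jU_j$ is $C^2$, with $\|\nabla^2\F\|\le1$. It equals $U_0$ outside $B(0,1)$, so it is Lipschitz and coercive. The tail $\F-U_j$ is supported in $B(o_j,2\rho_j)$, and these nested balls shrink to a point of $B(0,1/2)$. No other point is stationary, so the instance is simple.

Conditionally on $U_0,\dots,U_{j-1}$, the proposition applies with $E=\F-U_j$. The event $\mathcal E_j$ of stage $j$ therefore has probability at most $2^{-j}$. Define
\[
\mathcal B_j=\{G_k<jr_k\ \text{for all }k\}\ \text{ in part (a)},\qquad
\mathcal B_j=\{k^\alpha G_k+k^\beta A_k<j\ \text{for all }k\}\ \text{ in part (b)}.
\]
In both cases $\mathcal B_j\subset\mathcal E_j$. The events $\mathcal B_j$ increase with $j$ and have probability at most $2^{-j}$, so their union is null. This union is the event that the relevant upper limit is finite. By Fubini's theorem, it is null for almost every fixed realization of $\F$. \qed

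\section{Proof of Theorem~\ref{none}}\label{appD}
We build an endless valley that shifts sideways each time it descends a step. Write $x=(x_1,y)$ and let $e$ be a unit vector of $\R^{d-1}$. Let $\varsigma$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\varsigma'>0$ on $(0,1)$. Put $\theta_0=0$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. For deterministic positions $b_j$ with $b_{j+1}\ge b_j+3$, define
\begin{gather*}
p(x_1)=\sum_{j\ge1}(\theta_j-\theta_{j-1})\,\varsigma(x_1-b_j-1),\qquad
v(x_1)=\log(1+\exp(-x_1))-\sum_{j\ge1}2^{-j}\varsigma\Big(\frac{x_1-b_j}3\Big),\\
\F(x)=\mu\Big(\sqrt{1+\|y-p(x_1)e\|^2}+v(x_1)\Big).
\end{gather*}
This function is smooth, Lipschitz and bounded below. A small $\mu>0$, independent of the $b_j$ and $\theta_j$, ensures $\|\nabla^2\F\|\le1$.

The derivative of $\F$ along the bounded vector $(1,p'(x_1)e)$ is $\mu v'(x_1)$, and $|v'(x_1)|\ge1/(1+\exp(x_1))$. So the gradients at the queries can tend to zero only if their first coordinates tend to $+\infty$. Using also $\nabla_y\F$, we find $c_1>0$, independent of the $b_j$ and $\theta_j$, such that
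\begin{equation}\label{valley}
\|\nabla\F(x)\|\ge c_12^{-j}\qquad\text{if }x_1\in[b_j+1,b_j+2]\ \text{ or }\ |\langle y,e\rangle-p(x_1)|\ge2^{-j}.
\end{equation}

Choose $K_j$ with $jr_{K_j}\le c_12^{-j}$. Given $b_1,\dots,b_{j-1}$, run the algorithm on the random function in which both sums stop at $j-1$. Choose $b_j$ so large that, with probability at least $1-2^{-j}$, all queries of the first $K_j$ rounds lie in $\{x_1<b_j\}$. The two functions agree on that set, so the same bound holds for $\F$.

Consider the first query $(x_1,y)$ with $x_1>b_j+1$. Its existence and location are independent of $(\theta_l)_{l\ge j}$. If $x_1\le b_j+2$, then \eqref{valley} applies. Otherwise $p(x_1)$ is a convex combination of $\theta_l$ and $\theta_{l+1}$ for some $l\ge j$, with $l$ and the weights determined by $x_1$. Its conditional density is at most $2$, so \eqref{valley} applies except with probability at most $4\cdot2^{-j}$.

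On $\mathcal B_j=\{G_k<jr_k\text{ for all }k\}$, this query exists. It either occurs within the first $K_j$ rounds or has gradient norm below $c_12^{-j}$. Hence $\PP(\mathcal B_j)\le5\cdot2^{-j}$. As before, the increasing union of the $\mathcal B_j$ is null, and Fubini's theorem gives a fixed function with $\limsup_kG_k/r_k=\infty$ almost surely. \qed

\end{document}
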